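# Reed–Solomon Codes That Achieve Capacity in Polynomial Time on Multiple Reads with Insertions, Deletions and Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a Reed–Solomon (RS) codeword from reads that suffer insertions and deletions as well as substitutions. We give a family of constant-rate $[n,k]$ RS codes over fields of polynomial size and any characteristic. Their evaluation points form a geometric progression in a subfield and are placed in a locally random order. A deterministic polynomial-time algorithm recovers the codeword from a constant number $K$ of reads of length $O(n)$, whenever $k+\varepsilon n$ of its symbols each survive in at least one read. An adversary who sees the codeword may choose the error locations, while the inserted and substituted values are uniformly random. The guarantee fails with exponentially small probability over the order, a uniform message and these values. Consequently, the codes achieve the large-alphabet capacity $1-p^K$ of the $K$-draw insertion–deletion–substitution channel, where $p$ is the probability that a read deletes or substitutes a symbol.

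## I. Introduction

In Levenshtein's *sequence reconstruction problem* [1], one codeword is observed several times through a noisy channel, and the receiver has to recover it from these *reads*. A leading application is DNA storage, where reads contain insertions, deletions and substitutions, and where RS codes [2] are in common use [3]. We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2.

**Definition 1.** Given distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, the $[n,k]_q$ RS code maps a message $f\in\mathbb F_q[X]$ of degree less than $k$ to the codeword $\boldsymbol c=(f(\alpha_1),\dots,f(\alpha_n))$.

Any $k$ symbols determine an RS codeword, provided that their positions are known. If each of $K$ reads deletes or substitutes each symbol with probability $p$, then about $(1-p^K)n$ symbols survive in at least one read. One may therefore hope to decode at every rate below $1-p^K$.

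Deletions, however, hide the positions, and an RS code carries no index: any $k$ symbols of a random codeword are independent and uniform. We ask whether the positions can be recovered from the algebraic structure of the code alone, in polynomial time and with no loss in rate.

### A. Prior work

Singhvi, Kiah and Yaakobi [4] studied $K$ reads with substitutions only. They identified $1-p^K$ as the large-alphabet capacity and used the Koetter–Vardy algorithm [5] to reach an explicit smaller rate. For $K=2$ and $p=1/2$, their rate is $0.4$ and the capacity is $0.75$. Over prime fields, RS codes can now be list decoded up to capacity [6], [7], also from input lists of constant size [7]. All of these algorithms need the positions to be known, at least up to a bounded number of alternatives.

For worst-case insertions and deletions, linear codes obey the *half-Singleton bound*: recovering every codeword requires about $2k$ surviving symbols [8]. Some RS codes attain or approach this bound [9], [10], and decoders up to the bound are studied in [11]. Such guarantees stop at rate $1/2$.

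The work closest to ours is that of Banerjee, Con, Wachter-Zeh and Yaakobi [12], who reduce insertion–deletion decoding to list recovery. They handle $t$ worst-case errors when $tk=O(n)$, and a constant deletion probability when $k=O(n^{1/2-0.001})$. They also simulate a Koetter–Vardy decoder on multiple reads. We know of no earlier polynomial-time decoder that takes RS codes to the capacity of a channel with constant deletion probability, even for $K=1$.

### B. Our Contributions

We show that, for suitable RS codes, not knowing the positions costs only $\varepsilon n$ extra symbols.

**Informal Theorem** (Theorems 3 and 4). *Fix $\varepsilon>0$ and $K$. There are constant-rate RS codes over fields of size $n^{O(1)}$, and a polynomial-time decoder, with the following property. Let the message and the inserted and substituted values be uniformly random. Then, with probability $1-2^{-\Omega(n)}$, decoding succeeds for every placement of errors in $K$ reads of length $O(n)$ that leaves $k+\varepsilon n$ symbols intact in at least one read each. In particular, such codes achieve every rate below the capacity $1-p^K$.*

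In the case of deletions alone, all but an exponentially small fraction of the codewords are recovered from *any* $k+\varepsilon n$ surviving symbols (Corollary 1). For these codes, the factor two in the half-Singleton bound is thus caused by very few codewords.

The result applies to a particular family of codes. The evaluation points lie in a subfield $\mathbb F_{q_0}$, where $q=q_0^\ell$ for a constant $\ell$. Almost every order from a simple ensemble works, but we do not exhibit one explicitly. The constants and the exponent of the running time are large, so the result is asymptotic.

The proof has three steps.

1. A window of $\Theta(\log n)$ symbols can be aligned with the reads in only polynomially many ways, and the correctly aligned windows all lie on one curve. We interpolate a polynomial $Q$ through all candidate windows at once. It then vanishes to high order along the whole curve.
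2. We use $Q$ as a test for alignments. This avoids solving an equation for the message.
3. The test for one part of the codeword is built from the other parts. Because of the random order, a misplaced symbol looks random to this test, so wrong alignments are rejected.

### C. Related Work

If the code may be modified, synchronization strings [13] supply positions at little cost, and coded trace reconstruction [14], [15] treats multiple reads. Our codes are unmodified RS codes.

Several of our ingredients are known. Windows along a geometric progression come from the decoder of Guruswami and Rudra for folded RS codes [16]. Evaluation in a subfield gives an interleaved RS code. Its decoding from random substitutions was studied by Bleichenbacher, Kiayias and Yung [17] and by Coppersmith and Sudan [18]. Unequal multiplicities come from [5], and deducing high-order vanishing along a curve follows Dvir, Kopparty, Saraf and Sudan [19]. Random orders of the evaluation points were analyzed for dimension two in [20] and used in the simulations of [12].

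### D. Multiplicities

For a polynomial $Q$ in $v$ variables, the Hasse derivatives $Q^{(e)}$ are defined by $Q(Y+Z)=\sum_e Q^{(e)}(Y)Z^e$. For $Q\ne0$, the multiplicity $\operatorname{mult}(Q,w)$ is the least total degree $|e|$ with $Q^{(e)}(w)\neq0$. A polynomial is *multilinear* if it has degree at most one in each variable.

**Theorem 1** ([19], [21]). *Let $Q$ be a nonzero polynomial in $v$ variables over a finite field $\mathbb F$.*

1. *If $\Gamma$ is a $v$-tuple of univariate polynomials and $x\in\mathbb F$, then $Q^{(e)}(\Gamma(X))$ vanishes at $x$ to order at least $\operatorname{mult}(Q,\Gamma(x))-|e|$.*
2. *$Q$ vanishes at a uniform point of $\mathbb F^v$ with probability at most $\deg Q/|\mathbb F|$.*

## II. Sequence Reconstruction over the $K$-Draw Insertion–Deletion–Substitution Channel

Fix $p_I,p_D,p_S\ge0$ with $p_I<1$ and $p:=p_D+p_S<1$. The channel $\mathsf{IDS}_{q,K}$ produces $K$ independent reads, treating the codeword symbols independently. Before each symbol it inserts $m$ independent uniform symbols with probability $(1-p_I)p_I^m$, for $m\ge0$. It then deletes the symbol with probability $p_D$, replaces it by a uniformly chosen different symbol with probability $p_S$, and keeps it otherwise. The channel of [4] is the case $p_I=p_D=0$.

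The following converse is proved in the appendix.

**Theorem 2.** *Suppose that a sequence of codes with $n,q\to\infty$ and rates tending to $R$ has vanishing average error probability over $\mathsf{IDS}_{q,K}$. Then $R\le1-p^K$.*

We prove achievability in a stronger model, in which the error locations are arbitrary. Fix an integer $C\ge1$, and let $z=(z_{r,a})_{r\in[K],\,a\in[Cn]}$ be an array of independent uniform symbols of $\mathbb F_q$.

**Definition 2.** An *edit pattern* specifies, for each $r\in[K]$, a length $n_r\le Cn$ and a strictly increasing partial map $\phi_r$ from $[n_r]$ to $[n]$. The $r$-th read is
$$y_{r,a}=\begin{cases}c_{\phi_r(a)}&\text{if }\phi_r(a)\text{ is defined},\\ z_{r,a}&\text{otherwise},\end{cases}\qquad a\in[n_r].$$
The set $U$ of *survivors* is the union of the images of the maps $\phi_r$.

## III. RS Codes over the $\mathsf{IDS}_{q,K}$ Channel

Fix $\varepsilon\in(0,1)$ and positive integers $K$ and $C$. Define the constants
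$$\eta=\frac\varepsilon7,\qquad J=\Big\lceil\frac2\eta\Big\rceil,\qquad L=\Big\lceil\frac{2KC}\eta\Big\rceil,\qquad h=K(L+2)+1,$$
$$\ell=\Big\lceil\frac{4Kh}{\eta^3}\Big\rceil,\qquad \tau=\frac{\eta^3}{12K^2J},\qquad M=4^{\,\ell+\lceil18CK/\tau\rceil}.\tag{1}$$
Throughout, $n$ is sufficiently large in terms of these constants, and $\varepsilon n\le k\le(1-\varepsilon)n$.

**The code.** Let $q_0>n$ be a prime power, let $q=q_0^\ell$, and let $\gamma\in\mathbb F_{q_0}^*$ have order at least $n$. Divide $[n]$ into consecutive *groups* of $M$ elements, the last possibly shorter. Let $\pi$ be a permutation of $[n]$ that maps each group to itself. The code $\mathcal C_\pi$ is the $[n,k]_q$ RS code with
$$\alpha_i=\gamma^{\pi(i)}.$$
Writing $u_j=f(\gamma^j)$, we have $c_i=u_{\pi(i)}$. We identify $\mathbb F_q$ with $\mathbb F_{q_0}^\ell$ through a basis. On $\mathbb F_{q_0}$, the message $f$ then acts as an $\ell$-tuple of polynomials over $\mathbb F_{q_0}$ of degree less than $k$.

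Let $s$ be the least multiple of $M$ with $s\ge\log(Cn)$, and put
$$\sigma=\Big\lfloor\frac{\eta s}{2K+1}\Big\rfloor\ge\frac{\eta s}{4K},\qquad v=\sigma\ell .$$
Divide $[n]$ into consecutive *blocks* of $s$ elements, the last possibly shorter. Collect the blocks into $J$ consecutive *segments* $G_1,\dots,G_J$, each of size at most $2n/J\le\eta n$. Blocks and segments are unions of groups, so $\pi$ preserves them.

**Definition 3.** An *alignment* is a set of triples $(i,r,a)$, each representing the claim $c_i=y_{r,a}$. Every *position* $i$ occurs at most once, and for each fixed $r$ the *index* $a$ strictly increases with $i$. The alignment is *short* if, in each read, the indices it uses differ by less than $Ls$. A polynomial $\hat f$ *explains* the alignment if $\hat f(\alpha_i)=y_{r,a}$ for all of its triples.

A *cut* divides every read into $J$ consecutive, possibly empty, *pieces*. A *shape* is a set $S\subseteq\{0,\dots,s-1\}$ of size $\sigma$. To each $t\in S$ we attach a tuple $Y_t$ of $\ell$ variables, giving $v$ variables in all. Algorithm 1 constructs the test polynomials.

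> **Algorithm 1: Test polynomial constructor**
>
> **Input:** the reads, a cut, an index $d\in[J]$ and a shape $S$.
> **Output:** a nonzero multilinear $Q_{d,S}\in\mathbb F_{q_0}[(Y_t)_{t\in S}]$ of degree at most $v/2$.
>
> 1. Take every $j$ with $\{j,\dots,j+s-1\}\subseteq[n]\setminus G_d$. For each, take every short alignment $\mathcal B$ that has its positions in $\pi^{-1}(j+S)$ and uses no symbol of a $d$-th piece.
> 2. For each such pair $(j,\mathcal B)$, assign $y_{r,a}$ to $Y_{\pi(i)-j}$ for all $(i,r,a)\in\mathcal B$. Require that $Q_{d,S}$, expanded around these values, has no monomial whose degree in the assigned variables is less than $|\mathcal B|\ell/2-\eta v$.
> 3. Return a nonzero solution of this linear system, chosen by a fixed Gaussian elimination rule.

**Definition 4.** Fix a cut. Consider an alignment whose positions lie in one block of $G_d$, and let $j_0$ be the first element of that block. The alignment *passes* if it is short, uses only $d$-th pieces, and every set $\mathcal B$ of $\sigma$ of its triples satisfies
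$$\operatorname{mult}(Q_{d,S},w)\ge\eta v .$$
Here $S=\{\pi(i)-j_0:(i,r,a)\in\mathcal B\}$, and $w_{\pi(i)-j_0}=y_{r,a}$ for $(i,r,a)\in\mathcal B$. A general alignment is *certified* if its restriction to every block passes.

> **Algorithm 2: Reconstruction algorithm**
>
> **Input:** $K$ reads of length at most $Cn$.
> **Output:** a message, or FAILURE.
>
> For every cut:
>
> 1. Compute all polynomials $Q_{d,S}$ by Algorithm 1.
> 2. Find a largest certified alignment $\mathcal A$.
> 3. Put $y_{r,a}$ at position $i$ for every $(i,r,a)\in\mathcal A$, erase the other positions, and run an errors-and-erasures RS decoder.
> 4. If it produces a message $\hat f$ that explains some alignment of size at least $k+\varepsilon n$, return $\hat f$.
>
> If no cut succeeds, return FAILURE.

We now analyze Algorithm 2. For a given edit pattern, a triple $(i,r,a)$ is *well placed* if $\phi_r(a)=i$, and *misplaced* otherwise. The *true alignment* $\mathcal A^*$ contains, for each survivor, its well-placed triple with the least $r$.

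Since the maps $\phi_r$ are increasing, there is a cut in which every copy of a position of $G_d$ lies in a $d$-th piece, for all $d$. We fix one such cut for each pattern and call it the *correct cut*.

Three things have to be shown. Under the correct cut, most of $\mathcal A^*$ is certified (Lemma 3), and certified alignments have few misplaced triples (Lemma 7). Under every cut, Step 4 accepts no wrong message (Lemma 8). We begin with some counting.

**Lemma 1.**

1. *There are at most $2^{5CKn}$ pairs consisting of an edit pattern and an alignment.*
2. *At most $2^{(h-1)s}$ short alignments have their positions in a given set of size at most $s$.*
3. *Restrict an alignment to each member of a family of disjoint intervals of positions. At most $\eta n/(2s)$ of the restrictions are not short.*

*Proof.* 1) In each read, a pattern is determined by the length and by the domain and image of $\phi_r$. This gives at most $2^{3Cn}$ choices. An alignment is determined by a set of positions and a set of indices, which gives at most $2^{2Cn}$ choices per read.

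2) In each read, choose the positions, an interval of $Ls$ indices, and a subset of that interval. There are at most $2^s\cdot Cn\cdot2^{Ls}\le2^{(L+2)s}$ choices.

3) In a given read, different restrictions occupy disjoint ranges of indices. So at most $Cn/(Ls)$ of them use indices differing by $Ls$ or more. Summing over the reads gives $KCn/(Ls)\le\eta n/(2s)$. ∎

**Lemma 2.** *The linear system of Algorithm 1 always has a nonzero solution. Algorithm 2 can be implemented with $n^{O(1)}$ operations, counting arithmetic in $\mathbb F_{q_0}$ at unit cost. The exponent depends only on $\varepsilon$, $K$ and $C$.*

*Proof.* There are at least $2^{v-1}$ multilinear monomials of degree at most $v/2$, and translating variables preserves multilinearity. By Hoeffding's inequality and $|\mathcal B|\ell\le v$, one pair $(j,\mathcal B)$ imposes at most
$$2^v\,P\Big(\mathrm{Bin}\big(|\mathcal B|\ell,\tfrac12\big)<\tfrac{|\mathcal B|\ell}2-\eta v\Big)\le2^ve^{-2\eta^2v}$$
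homogeneous linear conditions. By Lemma 1 there are at most $n2^{(h-1)s}\le2^{hs}$ pairs. The choice of $\ell$ gives $\eta^2v\ge hs$. Hence the total number of conditions is at most $2^v(2/e^2)^{hs}<2^{v-1}$.

The running time is bounded in the appendix. ∎

The next lemma holds for every $\pi$, $f$ and $z$.

**Lemma 3.** *Suppose that $|U|\ge k+\varepsilon n$. Under the correct cut, there is a certified alignment of size at least $|U|-\eta n$.*

*Proof.* Fix $d$ and $S$, write $Q=Q_{d,S}$, and let
$$\Gamma(X)=\big(f(\gamma^tX)\big)_{t\in S}.$$
This is a $v$-tuple of polynomials of degree less than $k$. We first show that
$$\operatorname{mult}(Q,\Gamma(x))\ge\eta v\qquad\text{for all }x\in\mathbb F_{q_0}.\tag{2}$$

For each $j$ considered by Algorithm 1, let $\mathcal B_j$ be the restriction of $\mathcal A^*$ to $\pi^{-1}(j+S)$. It uses no $d$-th piece, and $|\mathcal B_j|=|\pi(U)\cap(j+S)|$. At most $|G_d|+4s\le2\eta n$ elements of $[n]$ lie within distance $s$ of $G_d$ or of the complement of $[n]$. Every other element of $\pi(U)$ belongs to $j+S$ for exactly $\sigma$ of the considered values $j$. Thus
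$$\sum_j|\mathcal B_j|\ge\sigma(|U|-2\eta n).$$

The positions of $\mathcal B_j$ lie in $[j-M,\,j+s-1+M]$. Since $2M\le s$, these intervals are disjoint when $j$ ranges over one residue class modulo $2s$. By Lemma 1, at most $\eta n$ of the $\mathcal B_j$ are not short. Let $\mathcal J$ be the set of $j$ for which $\mathcal B_j$ is short. Then
$$\sum_{j\in\mathcal J}|\mathcal B_j|\ge\sigma(|U|-3\eta n).$$

For $j\in\mathcal J$, the pair $(j,\mathcal B_j)$ occurs in Algorithm 1, and the values it assigns agree with $\Gamma(\gamma^j)=(u_{j+t})_{t\in S}$. Therefore $\operatorname{mult}(Q,\Gamma(\gamma^j))\ge|\mathcal B_j|\ell/2-\eta v$.

Now let $|e|<\eta v$. By Theorem 1, the orders of vanishing of $Q^{(e)}(\Gamma(X))$ at the distinct points $\gamma^j$, $j\in\mathcal J$, sum to at least
$$\sum_{j\in\mathcal J}\Big(\frac{|\mathcal B_j|\ell}2-2\eta v\Big)\ge\frac v2\big(|U|-7\eta n\big)\ge\frac{kv}2 .$$
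Its degree is at most $(k-1)v/2$, so it is the zero polynomial. This proves (2).

Finally, consider the restriction of $\mathcal A^*$ to a block starting at $j_0$. Every point tested in Definition 4 equals $\Gamma(\gamma^{j_0})$ for the relevant shape. By (2), the restriction passes whenever it is short. Removing the blocks on which it is not short discards at most $\eta n/2$ triples, by Lemma 1. ∎

We turn to the rejection of wrong alignments. Call a group *generic* if no nonzero multilinear polynomial in $\ell$ variables over $\mathbb F_{q_0}$ vanishes at $u_j$ for $2^\ell$ different elements $j$ of the group. Call $f$ *generic* if the groups that are not generic contain at most $n/M$ elements in total. This property does not involve $\pi$. The following lemma is proved in the appendix.

**Lemma 4.** *A uniformly random message is generic with probability at least $1-2^{-2n}$.*

From here through Lemma 8, $f$ is a fixed generic message. The permutation $\pi$ is uniform among those preserving the groups, and it is independent of $z$.

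We regard this randomness as stored in *cells*. The *position cell* $i$ contains $\pi(i)$ and has symbol $u_{\pi(i)}$. The *noise cell* $(r,a)$ contains $z_{r,a}$, which is also its symbol.

**Lemma 5.** *Fix a sequence of at most $n$ distinct cells. Reveal all other cells, and then reveal the cells of the sequence one at a time. Before each of these steps, let a nonzero multilinear polynomial in $\ell$ variables be chosen as a function of what has been revealed. Call the step a hit if this polynomial vanishes at the symbol of the cell. Then*
$$P(\text{at least }\tau n\text{ hits})\le2^{-8CKn}.$$

*Proof.* Call a step *exceptional* if its cell is a position in a group that is not generic, or is among the last $\sqrt M$ cells of the sequence that belong to its group. The exceptional steps are fixed in advance, and their number is at most
$$\frac nM+\sqrt M\Big\lceil\frac nM\Big\rceil\le\frac{3n}{\sqrt M}\le\frac{\tau n}2 .$$

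Consider any other step, conditioned on the past. At a position cell $i$, the value $\pi(i)$ is uniform over more than $\sqrt M$ unused elements of a generic group. Fewer than $2^\ell$ of them give a hit. At a noise cell, a hit has probability at most $\ell/q_0$ by Theorem 1. In both cases the probability of a hit is at most
$$\rho:=2^\ell/\sqrt M\le2^{-18CK/\tau}.$$

At least $\tau n/2$ of the hits must occur at steps that are not exceptional. A union bound over the set of these steps gives probability at most $2^n\rho^{\tau n/2}\le2^{n-9CKn}\le2^{-8CKn}$. ∎

The next lemma shows that a high multiplicity requires many hits.

**Lemma 6.** *Let $Q$ be a nonzero multilinear polynomial in $\ell$-tuples $Y_1,\dots,Y_\sigma$, and let $w=(w_1,\dots,w_\sigma)$. There are nonzero multilinear polynomials $P_1,\dots,P_\sigma$ in $\ell$ variables, with $P_m$ determined by $Q$ and $w_1,\dots,w_{m-1}$, such that*
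$$\operatorname{mult}(Q,w)\le\ell\cdot\big|\{m:P_m(w_m)=0\}\big|.$$

*Proof.* Put $Q_0=Q$. Given a nonzero $Q_{m-1}(Y_m,\dots,Y_\sigma)$, view it as a polynomial in $Y_{m+1},\dots,Y_\sigma$ with coefficients in $\mathbb F_{q_0}[Y_m]$. Let $P_m$ be its first nonzero coefficient in a fixed order. Now expand
$$Q_{m-1}=\sum_{e\in\{0,1\}^\ell}(Y_m-w_m)^e\,Q_{m-1,e}(Y_{m+1},\dots,Y_\sigma).$$
If $P_m(w_m)\ne0$, then $Q_{m-1,0}\neq0$, and we set $e_m=0$. Otherwise, let $e_m$ be the first exponent with $Q_{m-1,e_m}\ne0$. Put $Q_m=Q_{m-1,e_m}$.

The nonzero constant $Q_\sigma$ is the coefficient of $\prod_m(Y_m-w_m)^{e_m}$ in $Q$. Hence $\operatorname{mult}(Q,w)\le\sum_m|e_m|$. Each term is at most $\ell$, and it is zero unless $P_m(w_m)=0$. ∎

To apply Lemma 5, we need misplaced triples that draw on separate cells. Fix a pattern and an alignment. The *source* of a triple $(i,r,a)$ is the position cell $\phi_r(a)$ if this is defined, and the noise cell $(r,a)$ otherwise. The symbol of the source is $y_{r,a}$. A cell is the source of at most $K$ triples and the position of at most one.

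Two misplaced triples *conflict* if they have the same source, or if the source of one is the position of the other. Each has at most $(K-1)+1+K=2K$ conflicts. We can therefore color the misplaced triples with $2K+1$ colors so that:

> $(\ast)$ Triples of one color have distinct sources, and none of these sources is the position of a triple of that color.

The coloring depends only on the pattern and the alignment.

**Lemma 7.** *With probability at least $1-2^{-3n}$, the following holds for every edit pattern. Under the correct cut, every certified alignment has at most $3\eta n$ misplaced triples.*

*Proof.* Fix a pattern and an alignment with more than $3\eta n$ misplaced triples. By Lemma 1, it suffices to show that the alignment is certified with probability at most $2^{-8CKn}$. We may assume that its positions in each $G_d$ use only $d$-th pieces, since otherwise it is never certified.

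Call a block *spoiled* if it contains at least $\eta s$ misplaced triples. The other blocks contain at most $\eta s\lceil n/s\rceil\le2\eta n$ misplaced triples in total. So more than $\eta n/s$ blocks are spoiled, and each contains $\sigma$ misplaced triples of a single color. By the pigeonhole principle, there are a segment $G_d$ and a color such that at least $\eta n/(3KJs)$ blocks of $G_d$ contain $\sigma$ triples of that color. Select $\sigma$ such triples in each of these blocks.

List the sources of the selected triples block by block. By $(\ast)$ they are distinct. Since the cut is correct, each is a position in $G_d$ or a noise cell in a $d$-th piece. Reveal all other cells. This determines two things:

- All polynomials $Q_{d,S}$. Indeed, Algorithm 1 uses only the restriction of $\pi$ to $[n]\setminus G_d$ and the symbols outside the $d$-th pieces.
- The values $\pi(i)$ at the positions of the selected triples, by $(\ast)$. So in each block we know the shape $S$ of the selected triples and the tuple $Y_t$ assigned to each of them.

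Now reveal the listed sources one at a time. Within each block, choose the polynomials given by Lemma 6 for its $Q_{d,S}$. If the block passes, the multiplicity is at least $\eta v=\eta\sigma\ell$, so the block contributes at least $\eta\sigma$ hits. A certified alignment therefore produces at least
$$\eta\sigma\cdot\frac{\eta n}{3KJs}\ge\frac{\eta^3n}{12K^2J}=\tau n$$
hits. Lemma 5 gives the required bound. ∎

**Lemma 8.** *With probability at least $1-2^{-3n}$, the following holds for every edit pattern. No message other than $f$ explains an alignment of size at least $k+\varepsilon n$.*

*Proof.* Fix a pattern and an alignment $\mathcal A$ of this size. If at most $\varepsilon n$ of its triples are misplaced, then a message that explains $\mathcal A$ agrees with $f$ at $k$ points and equals $f$.

Otherwise, since $(2K+1)\lceil\tau n\rceil\le\varepsilon n$, we can select $\lceil\tau n\rceil$ misplaced triples of one color. Let $T$ be the set of their sources, and reveal all cells outside $T$.

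At most $(K+1)\lceil\tau n\rceil\le\varepsilon n$ triples of $\mathcal A$ have their source or their position in $T$. For at least $k$ triples, therefore, both $\alpha_i$ and $y_{r,a}$ are now known. The first $k$ of them determine the only message $\hat f$ that could explain $\mathcal A$. By $(\ast)$, the value $\hat f(\alpha_i)$ is also known at the position $i$ of each selected triple.

Reveal the cells of $T$ one at a time. For the source of $(i,r,a)$, choose the linear polynomial that subtracts the first coordinate of $\hat f(\alpha_i)$ from the first variable. If $\hat f$ explains $\mathcal A$, every step is a hit. By Lemma 5 this has probability at most $2^{-8CKn}$. A union bound using Lemma 1 completes the proof. ∎

Combining these lemmas gives our main result.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and positive integers $K$ and $C$. Let $\ell=O(K^3C/\varepsilon^4)$ and $M$ be as in (1). Let $n$ be sufficiently large and $\varepsilon n\le k\le(1-\varepsilon)n$. Let $q_0>n$ be a prime power, $q=q_0^\ell$, and let $\gamma\in\mathbb F_{q_0}^*$ have order at least $n$.*

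*Choose the group-preserving permutation $\pi$, the message $f$ and the array $z$ independently and uniformly. With probability at least $1-2^{-n}$, Algorithm 2 for $\mathcal C_\pi$ returns $f$ for every edit pattern with $K$ reads of length at most $Cn$ and at least $k+\varepsilon n$ survivors. The algorithm is deterministic and uses $n^{O(1)}$ operations in $\mathbb F_{q_0}$.*

*Proof.* Except with probability $2^{-2n}+2\cdot2^{-3n}\le2^{-n}$, the message is generic and the conclusions of Lemmas 7 and 8 hold. Assume this, and take any pattern with $|U|\ge k+\varepsilon n$. By Lemma 8, the algorithm never returns a message other than $f$.

When it reaches the correct cut, Lemma 3 gives $|\mathcal A|\ge k+(\varepsilon-\eta)n=k+6\eta n$. By Lemma 7, at most $3\eta n$ of the unerased symbols are wrong. The code punctured to the positions of $\mathcal A$ has minimum distance $|\mathcal A|-k+1>6\eta n$, so Step 3 finds $f$. Since $f$ explains $\mathcal A^*$, Step 4 returns it. The running time is given by Lemma 2. ∎

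Because the conclusion holds for all patterns at once, the pattern may depend on $\pi$, $f$ and $z$.

Call $\pi$ *good* if, conditioned on $\pi$, the conclusion of Theorem 3 fails with probability at most $2^{-n/2}$. By Markov's inequality, all but a $2^{-n/2}$ fraction of the group-preserving permutations are good. Patterns that contain only deletions do not involve $z$, which gives the following.

**Corollary 1.** *In the setting of Theorem 3, let $\pi$ be good. All but a $2^{-n/2}$ fraction of the codewords of $\mathcal C_\pi$ are recovered by Algorithm 2 from any $K$ subsequences that together cover $k+\varepsilon n$ positions. For $K=1$, these codewords are recovered from any set of at most $n-k-\varepsilon n$ deletions.*

Some reordering is necessary here. In the natural order $\alpha_i=\gamma^i$, the codewords of $f(X)$ and $f(\gamma X)$ share a subsequence of length $n-1$.

Finally, we return to the random channel.

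**Theorem 4.** *Fix $K\ge1$, the channel parameters $p_I<1$ and $p=p_D+p_S<1$, and a rate $0<R<1-p^K$. There are constants $\ell$, $M$ and $\beta>0$ such that the following holds for all sufficiently large $n$ and every prime power $q_0>n$.*

*For all but a $2^{-n/2}$ fraction of the group-preserving permutations $\pi$, the $[n,\lfloor Rn\rfloor]$ RS code $\mathcal C_\pi$ over $\mathbb F_{q_0^\ell}$ is decoded over $\mathsf{IDS}_{q,K}$ with $n^{O(1)}$ field operations and average error probability at most $2^{-\beta n}$.*

*Proof.* Put $\varepsilon=\frac12\min\{R,\,1-p^K-R\}$ and $C=\lceil2/(1-p_I)\rceil$, and let $\pi$ be good.

Substituting a different symbol with probability $p_S$ is equivalent to overwriting with a uniform symbol with probability $p_Sq/(q-1)$. For large $q$, the channel can thus be described as follows. It draws an edit pattern independently of the codeword, and fills all remaining places with independent uniform symbols. We may take these symbols to be the $z_{r,a}$.

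Positions survive independently, each with probability
$$1-\Big(p+\frac{p_S}{q-1}\Big)^K\ge R+2\varepsilon-o(1).$$
Each read has length at most $n$ plus a sum of $n$ independent geometric variables, and this bound has mean $n/(1-p_I)$. By Chernoff bounds, except with probability $2^{-\Omega(n)}$, all reads have length at most $Cn$ and there are at least $k+\varepsilon n$ survivors. Since $\pi$ is good, the error probability is at most $2^{-n/2}+2^{-\Omega(n)}$. ∎

Taking $q_0\le2n$ to be a power of two gives $q=n^{O(1)}$. By Theorem 2, the threshold $1-p^K$ cannot be exceeded by any family of codes with growing alphabet size.

## IV. Conclusion

We gave RS codes over fields of polynomial size that reach the large-alphabet capacity of the $K$-draw insertion–deletion–substitution channel with polynomial-time decoding. For a random message and random error values, the decoder needs only $\varepsilon n$ more surviving symbols than an erasure decoder that is told their positions, and the error locations may be adversarial. The proof uses both the subfield structure and the random order. It leaves open whether polynomial-time decoding can reach capacity over fields of linear size, or with an explicit order.

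## Appendix

**Proof of Theorem 2.** Give the receiver the record $E$ of all insertion, deletion and substitution events, without the symbol values. This record is independent of the codeword, and so are the inserted symbols. Given $E$, the remaining outputs form a memoryless channel across the positions.

A position that is kept in some read conveys at most $\log q$ bits. This case has probability $1-p^K$. Any other position $i$ yields at most $K$ symbols which, given $c_i$, are independent and uniform on $\mathbb F_q\setminus\{c_i\}$. These convey at most $K\log\frac q{q-1}$ bits. Hence
$$I(\boldsymbol c;\text{reads},E)\le n(1-p^K)\log q+nK\log\frac q{q-1}.$$
Divide by $n\log q$ and apply Fano's inequality to obtain $R\le1-p^K$. ∎

**Proof of the running time in Lemma 2.** Since $s=\log n+O(1)$ and $v\le\ell s$, both $2^{hs}$ and $2^v$ are polynomial in $n$.

There are at most $(Cn+1)^{KJ}$ cuts. For each, Step 1 solves at most $J2^s$ linear systems, each with at most $2^v$ unknowns and $2^v$ equations.

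By Lemma 1, a block has at most $2^{hs}$ short alignments. Testing one requires at most $2^s$ multiplicity computations. Each of these translates a multilinear polynomial and takes $2^{O(v)}$ operations.

Step 2 is carried out by dynamic programming over the blocks. The state records the last index used in each read, so there are at most $(Cn+1)^K$ states per block. A transition appends a passing alignment of the next block whose indices exceed those recorded.

The same dynamic program, run over single positions, computes the largest alignment explained by $\hat f$ in Step 4. Step 3 is standard unique decoding of a punctured RS code. ∎

**Proof of Lemma 4.** For a uniform message, any $k$ of the values $u_j$ are independent and uniform in $\mathbb F_{q_0}^\ell$.

Consider the $2^\ell\times2^\ell$ matrix that evaluates all multilinear monomials at $2^\ell$ points. Its determinant is a polynomial of degree at most $\ell2^\ell$ in the coordinates of the points. It is not identically zero, because it does not vanish when the points are the elements of $\{0,1\}^\ell$. By Theorem 1 and a union bound over subsets, a given group fails to be generic with probability at most $2^M\ell2^\ell/q_0$.

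Let $m=\lceil n/M^2\rceil$. Since $mM\le n/M+M\le\varepsilon n\le k$, the values in any $m$ groups are independent. The probability that at least $m$ groups are not generic is therefore at most
$$2^n\Big(\frac{2^M\ell2^\ell}{n}\Big)^m\le2^{-2n}$$
for large $n$. Otherwise, the groups that are not generic contain at most $(m-1)M\le n/M$ elements. ∎
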